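# Tight Bounds for $k$-means Seeding With Approximate Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Qkmeans algorithm of Shah, Agrawal and Jaiswal accelerates $k$-means++ with a nearest neighbor oracle that may overestimate squared distances by a factor $\rho^{-1}$. Its approximation ratio is $O(\rho^{-2}\log k)$ if the oracle is monotone under insertions. We determine how far this guarantee can be improved when the oracle is a black box. The bound is tight, already for samples from a density on a line and one fixed monotone oracle. Monotonicity is also necessary: over all oracles the worst ratio is $\Theta(\rho^{-2}\log(e/\rho)\log k)$, where the lower bound needs $k$ to exceed a constant times $\log^2(e/\rho)$. The upper bound allows arbitrary adaptive multiplicative noise, and it lowers the known fourth-power dependence on the distortion for noisy $k$-means++. Finally, over datasets with $\operatorname{opt}_1/\operatorname{opt}_k\le k^{\varepsilon}$, the worst ratio is $\Theta(\varepsilon\rho^{-2}\log k)$ with or without monotonicity, provided $\varepsilon\le 1$ and $k^\varepsilon$ exceeds a constant times $\rho^{-4}$. The hard densities depend on $k$ and $\rho$.

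## 1 Introduction

In $k$-means clustering, a dataset $\mathcal X\subset\mathbb R^D$ of $n$ points is summarized by a set $C$ of $k$ centers. The quality of the summary is

$$\operatorname{cost}(\mathcal X,C)=\sum_{x\in\mathcal X}\min_{z\in C}\|x-z\|^2,$$

and its minimum is denoted $\operatorname{opt}_k(\mathcal X)$. The $k$-means++ method draws centers one at a time, each with probability proportional to its current cost. Its *ratio*, the expected cost divided by $\operatorname{opt}_k$, is $O(\log k)$ (Arthur and Vassilvitskii, 2007).

For large $k$, finding the nearest center of each candidate is expensive. Cohen-Addad et al. (2020) therefore use approximate nearest neighbor search. So do Shah, Agrawal and Jaiswal (2026), whose algorithm Qkmeans has ratio $O(\rho^{-2}\log k)$. A smaller $\rho$ makes queries faster, so the dependence on $\rho$ is the price of the speedup. Their proof assumes that the distance reported for a point never grows when a center is inserted. Their experiments use graph-based and other indices that do not promise this property.

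**Beyond worst case analysis.** Qkmeans is designed for samples from a $d$-dimensional manifold. For such data, quantization theory predicts that $\beta_k=\operatorname{opt}_1/\operatorname{opt}_k$ grows like $k^\varepsilon$ with $\varepsilon=2/d$. Shah et al. use this scaling law to bound the running time. It plays no part in their bound on the ratio.

> ***Motivating Questions***
> 1. *Is the factor $\rho^{-2}\log k$ necessary, even for low-dimensional data?*
> 2. *What is lost if the oracle is not monotone?*
> 3. *What is gained from the bound $\beta_k\le k^\varepsilon$?*

**Contributions.** We answer the three questions with bounds that match up to absolute constants, in the parameter ranges stated next.

### 1.1 Our Contributions

Throughout, $\rho\in(0,1)$. All hidden constants are absolute, and $C_0$ is a sufficiently large absolute constant. We study Qkmeans with no cap on the number of rejections, as in Corollaries 6 and 7 of Shah et al., and without its optional dimension reduction. On a line that reduction only rescales the data.

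**Definition 1.** A center $z\in C$ is *valid* for $x$ if $\|x-z\|^2\le\rho^{-1}\operatorname{cost}(x,C)$. A *$\rho$-oracle* returns a valid center, given $x$ and the ordered list of centers. It is *monotone* if, for each $x$, the returned distance never increases under insertions. The oracle $\mathsf{Oldest}$ returns the valid center that was inserted first.

$\mathsf{Oldest}$ is monotone. An insertion can only shrink the radius of validity. So either the previous answer is kept, or it has become invalid and the new answer is closer.

**Fact 2** (Shah et al., 2026, Corollary 6 and its proof). *With any monotone $\rho$-oracle, Qkmeans has ratio $O(\rho^{-2}\ln k)$.*

We say that *large samples* from a density have a property if $n$ independent samples have it with probability tending to $1$ as $n\to\infty$. Our first result is that Fact 2 is tight.

**Theorem 3** (Monotone oracles). *For every $\rho$ and $k\ge7$ there is a density on a line segment on whose large samples Qkmeans with $\mathsf{Oldest}$ has ratio $\Omega(\rho^{-2}\ln k)$.*

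Without monotonicity Fact 2 fails, and it fails by exactly a logarithmic factor.

**Theorem 4** (Main Theorem).

1. *For every dataset, every $k\ge2$ and every $\rho$-oracle, Qkmeans has ratio $O(\rho^{-2}\ln(e/\rho)\ln k)$.*
2. *For every $\rho$ and $k\ge C_0\ln^2(e/\rho)$ there are a density on a line segment and a deterministic $\rho$-oracle for which the ratio on large samples is $\Omega(\rho^{-2}\ln(e/\rho)\ln k)$.*

A bound on $\beta_k$ shrinks the logarithm and removes the difference between the two kinds of oracle.

**Theorem 5** (Scaling laws). *Let $C_0\rho^{-4}\le B\le k$.*

1. *For every dataset with $\beta_k\le B$ and every $\rho$-oracle, Qkmeans has ratio $O(\rho^{-2}\ln B)$.*
2. *For every $d\ge1$ there is a density on a compact smooth $d$-dimensional submanifold of some $\mathbb R^D$ whose large samples have $\beta_k\le B$ and give ratio $\Omega(\rho^{-2}\ln B)$ with $\mathsf{Oldest}$.*

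Take $B=k^{2/d}$, with $d\ge2$ and $k^{2/d}\ge C_0\rho^{-4}$. Then the inequality $\beta_k\le k^{2/d}$ improves the guarantee of Fact 2 by a factor of order $d$, and by no more.

### 1.2 Comparison with prior work

**Exact sampling.** The worst ratio of $k$-means++ is now known exactly. It equals $2H_{k-1}+2$ for $k\ge19$, where $H_j$ is the $j$th harmonic number (Reddy, 2026; see also Kaplan and Naori, 2026). Logarithmic lower bounds in the plane are due to Bhattacharya, Jaiswal and Ailon (2016). These results concern undistorted distances.

**Noisy sampling.** Bhattacharya et al. (2020) let an adversary multiply each sampling probability by a factor in $[1-\zeta,1+\zeta]$. For $\zeta<1/2$ they proved a ratio of $O(\log^2k)$, which Grunau et al. (2023) improved to $O(\log k)$. The closest result to ours is by Shah (2026). With distortion $\alpha=(1+\zeta)/(1-\zeta)$, he proves the bound $8\alpha^4(\ln k+2)$ and shows that a loss of $1+\Omega(\zeta)$ over exact sampling can occur.

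His upper bound is the better one for $\alpha$ near $1$. Ours covers the same model and replaces $\alpha^4$ by $O(\alpha^2\ln(e\alpha))$. Our lower bounds concern oracles, and we do not claim them for this narrower noise model.

| Source | Sampling model | Upper bound | Lower bound |
|---|---|---|---|
| Cohen-Addad et al. (2020) | monotone oracle | $O(\alpha^3\log k)$ | |
| Shah et al. (2026) | monotone oracle | $O(\alpha^2\log k)$ | |
| Shah (2026) | noisy probabilities | $8\alpha^4(\ln k+2)$ | $1+\Omega(\zeta)$ times exact |
| Theorem 3 | monotone oracle | | $\Omega(\alpha^2\log k)$ |
| Theorem 4 | any oracle | $O(\alpha^2\log(e\alpha)\log k)$ | matching |
| Theorem 5 | any oracle, $\beta_k\le B$ | $O(\alpha^2\log B)$ | matching |

*Table 1. For oracles, $\alpha=1/\rho$. The theorems give the parameter ranges.*

**Techniques.** We use the division into covered and uncovered clusters and the count of wasted steps from Arthur and Vassilvitskii (2007) and Dasgupta (2013). The view of $k$-means++ as an exponential race appears in Makarychev et al. (2020), as does a hard cluster made of a core and an outlier. Reddy (2026) combines that cluster with isolated "coupons", and our instances build on this layout. That noise might keep expensive clusters uncovered is the obstacle studied in the three papers on noisy sampling.

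Our additions are the realization of these effects by an oracle that must return real centers, the accumulation of loss over many time scales, and a geometric argument that limits the number of those scales.

## 2 Seeding Algorithm

Write $\alpha=1/\rho$. Qkmeans centers the data and draws $c_1$ uniformly. For each later center it proposes $x$ with probability proportional to $\|x\|^2+\|c_1\|^2$. It accepts with probability

$$\frac{\|x-\mathrm{Query}(x)\|^2}{2\alpha(\|x\|^2+\|c_1\|^2)}\le1,$$

and repeats until a proposal is accepted. The new center is therefore drawn with probability proportional to $\|x-\mathrm{Query}(x)\|^2$. This is a special case of the following process, in which we set $\operatorname{cost}(x,\emptyset)=1$.

**Definition 6** ($\alpha$-weighted seeding). Start with $C=\emptyset$. In each of $k$ steps, an adversary who has seen the previous steps chooses weights with
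$$\operatorname{cost}(x,C)\le w(x)\le\alpha\operatorname{cost}(x,C).$$
A point drawn with probability proportional to $w$ is then added to $C$.

Noisy $k$-means++ is also of this form. Both of our upper bounds follow from the next statement.

**Theorem 7.** *For every $\alpha\ge1$, every dataset and every adversary, $\alpha$-weighted seeding has ratio*

1. *$O(\alpha^2\ln(e\alpha)\ln k)$ if $k\ge2$;*
2. *$O(\alpha^2(1+\beta_k/k)\ln(e\alpha\beta_k))$ if $k\ge3$.*

We run the process in continuous time. After the first center, each point $x$ is selected at rate $w(x)$. This does not change the law of the sequence of centers.

## 3 Proof Ideas

**The factor $\alpha^2$.** The oracle can act twice on one cluster. It first inflates the weight of a light outlier, so that the cluster receives a poor center. It then inflates the weight of the core, so that a second center is wasted there. Centers are thus wasted at rate about $h=\alpha^2\operatorname{opt}_k$. If the run ends at time $t$, some cluster of cost about $(\ln k)/t$ can still be uncovered. The expected loss is about $ht\cdot(\ln k)/t$.

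**The factor $\ln\alpha$.** A non-monotone oracle can react to the waste. If it happens at an early time $t$, the oracle raises the weights of the cheap clusters. The run then ends by time $O(t)$, while an expensive cluster is still uncovered. Each dyadic range of $t$ contributes $h\ln k$, and an acceleration by $\alpha$ makes about $\log\alpha$ ranges available.

**Why the loss stops there.** Two early wastes are rare enough that their contribution is summable over all scales. For a single waste, we pair the optimal clusters greedily by the cost of merging them. The pairs bound the finishing time from both sides, within a factor that is typically polynomial in $\alpha$.

Appendix A proves the lower bounds and Appendix B proves Theorem 7.

## 4 Conclusion, Limitations, Future Directions

Validity and monotonicity of the oracle yield the ratio $\rho^{-2}\log k$ and nothing better. Validity alone costs a further factor $\log(e/\rho)$.

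The lower bounds do not exclude a better analysis of a particular hashing scheme, or a different algorithm with the same running time. The hard densities also vary with $k$ and $\rho$. Some dependence on $k$ is unavoidable: when $\operatorname{opt}_{\lfloor k/2\rfloor}=O(\operatorname{opt}_k)$, as for a fixed regular density and large $k$, exact $k$-means++ already has constant ratio by Wei (2016). We leave open the leading constants, and whether locality sensitive hashing itself can be made to lose a factor $\rho^{-2}$.

## References

- D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. SODA, 2007.
- A. Bhattacharya, J. Eube, H. Röglin and M. Schmidt. Noisy, greedy and not so greedy k-means++. ESA, 2020.
- A. Bhattacharya, R. Jaiswal and N. Ailon. Tight lower bound instances for k-means++ in two dimensions. *Theoretical Computer Science*, 2016.
- V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler and O. Svensson. Fast and accurate k-means++ via rejection sampling. NeurIPS, 2020.
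- S. Dasgupta. Lecture 3: Algorithms for k-means clustering. Lecture notes, 2013.
- C. Grunau, A. A. Özüdoğru and V. Rozhoň. Noisy k-means++ revisited. ESA, 2023.
- H. Kaplan and D. Naori. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.
- K. Makarychev, A. Reddy and L. Shan. Improved guarantees for k-means++ and k-means++ parallel. NeurIPS, 2020.
- A. Reddy. The exact approximation ratio of k-means++. arXiv:2611.14573, 2026.
- P. Shah. Noisy k-means++ is not too noisy. arXiv:2608.02318, 2026.
- P. Shah, S. Agrawal and R. Jaiswal. Fast k-means seeding under the manifold hypothesis. arXiv:2602.01104, 2026.
- D. Wei. A constant-factor bi-criteria approximation guarantee for k-means++. NeurIPS, 2016.

# Appendix

## A Theoretical Analysis of the Hard Instances

In this appendix $c=\sqrt\alpha>1$ and $\sigma=2/c<2$.

### A.1 From weighted sites to densities

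We first build a finite set $\mathcal Y$ of more than $k$ *sites* with positive masses. The cost and weight of a site are multiplied by its mass. It is convenient to continue the process until all sites are selected. The output consists of the first $k$.

A *prescription* fixes the oracle's answer, and hence the rate, for certain unselected sites after certain histories. Our estimates hold for every $\alpha$-weighted process that uses the prescribed rates, whatever its other rates are.

Suppose $\mathcal Y$ lies on a compact smooth $d$-dimensional manifold $\mathcal M$. Let $f_r$ be the mixture, in proportion to the masses, of the uniform densities on the radius-$r$ neighborhoods of the sites in $\mathcal M$. Label each sample by its site. An oracle *follows* the prescription if it does so at the level of labels for all small $r$.

If every prescribed answer is strictly valid, then such a deterministic oracle exists. It returns the prescribed center when that center is valid, and a nearest center otherwise. If, in addition, all older centers are strictly invalid, then $\mathsf{Oldest}$ follows the prescription.

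**Lemma 8** (Smoothing). *Suppose every $\alpha$-weighted process on $\mathcal Y$ with the prescribed rates has ratio at least $K$. For small enough $r$, large samples $\mathcal X$ from $f_r$ have $\beta_k(\mathcal X)\le2\beta_k(\mathcal Y)$, and an oracle that follows the prescription gives ratio at least $K/2$.*

*Proof.* Normalize the total mass to $1$. Consider any sequence of datasets along which $r\to0$ and the label frequencies converge to the masses. Then $\operatorname{opt}_1/n$, $\operatorname{opt}_k/n$ and the normalized cost of each label sequence converge to their values on $\mathcal Y$. Some site is always unselected, so the probability of repeating a label tends to $0$.

There are finitely many label sequences. Pass to a subsequence along which their law converges. Let $w(y)$ be the total weight of label $y$, and let $w_{\rm tot}=\sum_y w(y)$. Given the previous labels, the next label is $y$ with probability proportional to
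$$\mathbf E[w(y)/w_{\rm tot}]\,/\,\mathbf E[1/w_{\rm tot}].$$
This is a weighted average of the possible values of $w(y)$. The limit is therefore an $\alpha$-weighted process on $\mathcal Y$ with the prescribed rates, and its ratio is at least $K$.

Hence both conclusions hold once $r$ and the errors in the frequencies are small enough. The law of large numbers completes the proof. ∎

For sites on a line we take $\mathcal M$ to be a segment. In general, after adding coordinates, any finite set lies on a smoothly embedded $d$-sphere.

**Anchors and blocks.** Some sites are *anchors*. In A.2 and A.3 we list the anchors in order and give each a mass much larger than that of all later anchors and all other sites. With probability at least $1/2$ they are then selected first, in the listed order, whatever the weights. We condition on this event and restart time at $0$.

In those two constructions the sites are arranged in *blocks* more than $3c$ apart. Every non-anchor is within distance $3$ of an anchor in its own block. So centers in other blocks are strictly invalid for it. We add isolated anchors until there are exactly $k+1$ sites. The output then omits only the site selected last.

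### A.2 Proof of Theorem 3

The first block has four sites:

- an anchor $a=-(c-1)(1+\sigma/2)$, and a younger anchor at $0$;
- a *core* $p=1$ of mass $1$;
- an *outlier* $q=1+\sigma$ of mass $|q-a|^{-2}$.

These satisfy
$$c<|p-a|<|q-a|<c(1+\sigma).$$
Each of $N=\lfloor(k-3)/2\rfloor\ge2$ further blocks holds a *coupon* of mass $\ln N$ and an anchor at distance $1$ from it. Using every site except $q$ as a center gives
$$\operatorname{opt}_k\le\sigma^2/\alpha=4/\alpha^2.$$

We prescribe the following answers. They are those of $\mathsf{Oldest}$, and all the inequalities involved are strict.

- A coupon is answered by its anchor and has rate $\ln N$.
- While $p$ is unselected, $q$ is answered by $a$ and has rate $1$.
- The core is answered by $0$ and has rate $1$, whether or not $q$ is selected. Indeed $a$ is invalid for $p$, while $0$ stays valid because $c\min(1,\sigma)=\min(c,2)>1$.

With probability $(1-e^{-1})^2/2$, first $q$ and then $p$ are selected by time $1$. Independently, some coupon is unselected at time $1$ with probability $1-(1-1/N)^N\ge1-e^{-1}$.

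When both events occur, the last site is a coupon and the output costs $\ln N$. The ratio is thus $\Omega(\alpha^2\ln k)$, and Lemma 8 finishes the proof. ∎

### A.3 Proof of Theorem 4(2)

For $\alpha<64$ the claim follows from Theorem 3. Let $\alpha\ge64$, so that $\sigma\le1/4$. Put
$$b=\lfloor\log_2\alpha\rfloor-4,\qquad N=\Big\lfloor\frac{k-4}{3b}\Big\rfloor,\qquad t_\ell=2^{\ell+1},\qquad v_\ell=\frac{\ln N}{4t_\ell}\quad(1\le\ell\le b).$$
The assumption on $k$ ensures that $N\ge\sqrt k$ and that $N$ is large.

**The instance.** The first block has five sites:

- anchors at $a=1+\sigma^2-c$ and at $0$;
- a *decoy* $z=1-\sigma$ of mass $(1-\sigma)^{-2}$;
- a core $p=1$ of mass $1$;
- an outlier $q=1+\sigma^2$ of mass $1/\alpha$.

For each *level* $\ell$ there are $N$ further blocks. Each holds a coupon of mass $v_\ell$, a near anchor at distance $1$ from it, and a far anchor at distance $c/2$ from it. Omitting $q$ gives
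$$\operatorname{opt}_k\le\sigma^4/\alpha=16/\alpha^3.$$

**The oracle.** In the first block we prescribe these answers.

| Selected among $p,q,z$ | Answers | Rates |
|---|---|---|
| none | $p\mapsto0,\ z\mapsto0,\ q\mapsto a$ | $1,\ 1,\ 1$ |
| $q$ | $p\mapsto q,\ z\mapsto0$ | $\sigma^4,\ 1$ |
| $q,z$ | $p\mapsto z$ | $\sigma^2=4/\alpha$ |

The three answers that are not nearest centers are strictly valid, because
$$c<c(1+\sigma^2),\qquad 1-\sigma<c(\sigma+\sigma^2),\qquad \sigma<c\sigma^2.$$

Coupons are answered by their near anchors until $p$, $q$ and $z$ have all been selected. At that moment the oracle fixes a *target*: the smallest $\ell$ such that level $\ell$ has at least $\sqrt N$ unselected coupons. If there is no such level, nothing further is prescribed.

Target coupons keep their near anchors. All other coupons are now answered by their far anchors, which is strictly valid. Since $v_1/v_b=2^{b-1}\le\alpha/32$, their rates are at least $\alpha v_b/4\ge8v_1$. These rules depend only on the ordered list of centers.

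**The time of the waste.** The probability that $q$ and then $z$ are selected, before $p$ and by time $2$, is at least
$$\tfrac13(1-e^{-3})\cdot\tfrac12(1-e^{-1})\ge\tfrac1{10}.$$
The core is then selected after an exponential wait of rate $4/\alpha$. Let $\omega$ be the time of its selection. We have $2\le t_\ell/2$ and $t_\ell\le\alpha/8$. So the order $q,z,p$ occurs with $\omega\in(t_\ell/2,t_\ell]$ with probability at least
$$\frac1{10}\cdot\frac{t_\ell}2\cdot\frac4{e\alpha}\ge\frac{t_\ell}{14\alpha}.$$

Until time $\omega$ the coupons have independent exponential clocks. Given such an $\omega$, the number of unselected coupons of level $\ell$ is binomial with mean at least $N^{3/4}$. By Chebyshev's inequality it is at least $\sqrt N$ with probability at least $1/2$.

Let $\mathcal A_\ell$ be the event that all of this happens. The events $\mathcal A_\ell$ are disjoint, and $\Pr[\mathcal A_\ell]\ge t_\ell/(28\alpha)$.

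**The last site.** On $\mathcal A_\ell$ the target exists, and its coupons have mass in $[v_\ell,v_1]$. Wait a further time $(\ln N)/(2v_1)$.

There are at most $k\le N^2$ other coupons, and each stays unselected with probability at most $N^{-4}$. Some target coupon stays unselected with probability at least
$$1-(1-N^{-1/2})^{\sqrt N}\ge1-e^{-1}.$$
So with probability at least $1/2$ the last site is a target coupon, and the output costs at least $v_\ell$.

Including the factor $1/2$ for the anchors, the expected cost is at least
$$\frac12\sum_{\ell=1}^b\frac{t_\ell}{28\alpha}\cdot\frac{v_\ell}2=\frac{b\ln N}{448\,\alpha}=\Omega(\alpha^2\ln\alpha\,\ln k)\operatorname{opt}_k.$$
Lemma 8 finishes the proof. ∎

### A.4 Proof of Theorem 5(2)

Put
$$J=\lceil k/B^{1/4}\rceil,\qquad N=k-2-J,\qquad v=\tfrac12\ln\frac N{2J},\qquad\Lambda^2=(\alpha-1)(1+\sigma).$$
For large $C_0$ we have $B^{1/4}/4\le N/J\le B^{1/4}$. Hence $1\le v\le\ln B$ and $v=\Omega(\ln B)$.

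**The instance.** Take orthonormal vectors $e_0,\dots,e_J,e'_1,\dots,e'_N$. There are $k+J$ sites:

- anchors $a=\Lambda e_0$ and $0$;
- cores $p_i=e_i$ of mass $1$, for $1\le i\le J$;
- outliers $q_i=(1+\sigma)e_i$ of mass $\nu=\|q_i-a\|^{-2}$;
- coupons $a+e'_j$ of mass $v$, for $1\le j\le N$.

By the choice of $\Lambda$,
$$\alpha<\|p_i-a\|^2<\|q_i-a\|^2<\alpha(1+\sigma)^2. \tag{1}$$
In particular $1/(9\alpha)<\nu<1/\alpha$. The cost of the non-anchors with respect to $a$ is
$$Q=Nv+J(\Lambda^2+1)+J\le Nv+4\alpha J.$$

Give the origin mass $2Q/\Lambda^2$. Give $a$ a mass large enough that it is selected first with probability at least $3/4$. While $a$ is the only center, we prescribe the only possible answer, so the origin comes second with probability $2/3$. We condition on these two selections and restart time.

**Bounding $\beta_k$.** The center $a$ shows that $\operatorname{opt}_1\le3Q$. Omitting the outliers shows that $\operatorname{opt}_k\le4J/\alpha^2$.

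For a lower bound, let $\delta_y$ be the distance from site $y$ to the nearest other site. The open balls of radii $\delta_y/2$ around the sites are disjoint, so any $k$ centers miss at least $J$ of them. A missed site costs at least its mass times $\delta_y^2/4$. This is at least:

- $1/(9\alpha^2)$ for an outlier and $1/(4\alpha)$ for a core;
- $1/4$ for a coupon;
- $1/2$ for the origin, because $Q\ge\Lambda^2+1$;
- $1$ for $a$, after increasing its mass if necessary.

Thus $\operatorname{opt}_k\ge J/(9\alpha^2)$. Since $\alpha\le B^{1/4}$ and $B$ is large,
$$\beta_k\le27\alpha^2(Nv/J+4\alpha)\le27B^{3/4}(\ln B+4)\le B/2.$$

**Bounding the cost.** By (1), $\mathsf{Oldest}$ behaves as in A.2, again with strict inequalities. A coupon is answered by $a$ and has rate $v$. A core is answered by $0$ and has rate $1$. An outlier whose core is unselected is answered by $a$ and has rate $1$. We prescribe these answers.

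Give $p_i$ and $q_i$ independent unit exponential clocks $T_i$ and $T_i'$. The clock $T_i'$ is used only while $p_i$ is unselected. Define $Y_i=0$ if $T_i'<T_i\le2$, $Y_i=2$ if both clocks exceed $2$, and $Y_i=1$ otherwise. At most $Y_i$ of the two sites are unselected at time $2$, and
$$\mathbf E Y_i=1-\tfrac12(1-e^{-2})^2+e^{-4}<\tfrac23.$$
By Markov's inequality, $\sum_iY_i<3J/4$ with probability at least $1/9$.

Independently, the number of coupons unselected at time $2$ is binomial with mean $2J$. An integer mean of a binomial is also its median, so this number is at least $2J$ with probability at least $1/2$.

When both events occur, the $k$th center is selected after time $2$. Of the $J$ omitted sites, at least $J/4$ are then coupons. The expected cost is therefore $\Omega(Jv)=\Omega(\alpha^2\ln B)\operatorname{opt}_k$. Lemma 8 finishes the proof. ∎

## B Theoretical Analysis of $\alpha$-Weighted Seeding

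Write $\operatorname{opt}=\operatorname{opt}_k(\mathcal X)$. If $\operatorname{opt}=0$, the process selects every distinct point and has cost $0$. So assume $\operatorname{opt}>0$.

Fix optimal clusters $\mathcal X_1,\dots,\mathcal X_k$, with centroids $s_j$, sizes $n_j$ and costs $\varphi_j=\operatorname{opt}_1(\mathcal X_j)$. A cluster is *covered* once it contains a center. A center drawn from an already covered cluster is *wasted*. We condition on any private randomness of the adversary.

### B.1 Some useful lemmas

For nonempty $C$, the centroid identity and the triangle inequality give
$$\operatorname{cost}(\mathcal X_j,C)\le\varphi_j+n_j\operatorname{cost}(s_j,C),\qquad n_j\operatorname{cost}(s_j,C)\le2\operatorname{cost}(\mathcal X_j,C)+2\varphi_j. \tag{2}$$

Let $\mu(i,j)=\min(n_i,n_j)\|s_i-s_j\|^2$. Repeatedly pair the two unpaired clusters with the smallest value of $\mu$. This gives pairs $g=1,\dots,\lfloor k/2\rfloor$ with values $\mu_1\le\mu_2\le\cdots$. Set
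$$A_g=\mu_g+\operatorname{opt}.$$
The next two lemmas bound the cost of an uncovered cluster from below and from above in terms of these numbers.

**Lemma 9** (Lower bound for uncovered clusters). *There is a map $\pi$ from clusters to pairs, at most four-to-one, with the following property. If $\emptyset\ne C\subset\mathcal X$ leaves $\mathcal X_j$ uncovered and $\operatorname{cost}(\mathcal X_j,C)\ge\operatorname{opt}$, then $\operatorname{cost}(\mathcal X_j,C)\ge A_{\pi(j)}/65$.*

*Proof.* Let $\lambda_j=n_j\min_{i\ne j}\|s_i-s_j\|^2$, and fix a minimizing $i$ as the *neighbor* of $j$. Fix $\lambda\ge0$. Call a cluster *early* if it lies in a pair with $\mu_g\le4\lambda$. By the greedy rule, any two clusters that are not early have $\mu>4\lambda$.

Suppose $j$ is not early and $\lambda_j\le\lambda$. Its neighbor $i$ is early, since $\mu(i,j)\le\lambda$. Two such clusters $j,j'$ cannot share the neighbor $i$. If they did, with $\|s_j-s_i\|\ge\|s_{j'}-s_i\|$, then $\mu(j,j')\le4\lambda_j\le4\lambda$. Hence
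$$\#\{j:\lambda_j\le\lambda\}\le4\,\#\{g:\mu_g\le4\lambda\}.$$
Map the cluster with the $r$th smallest $\lambda_j$ to pair $\lceil r/4\rceil$. Then $\mu_{\pi(j)}\le4\lambda_j$.

If $\mathcal X_j$ is uncovered, each center $x$ lies in some $\mathcal X_i$ with $i\ne j$. It is at least as close to $s_i$ as to $s_j$, so $\|s_i-s_j\|\le2\|x-s_j\|$. By (2),
$$\lambda_j\le4n_j\operatorname{cost}(s_j,C)\le8\operatorname{cost}(\mathcal X_j,C)+8\operatorname{opt}.$$
Thus $A_{\pi(j)}\le32\operatorname{cost}(\mathcal X_j,C)+33\operatorname{opt}$, which proves the claim. ∎

**Lemma 10** (Upper bound for a partner). *Let $\{i,j\}$ be pair $g$. Let $C\subseteq C'$, where $C'$ is nonempty and $C$ may be empty. Put $u=\operatorname{cost}(\mathcal X_i,C)$, assume $u>0$, and let*
$$Z=1+\operatorname{cost}(\mathcal X_j,C)/u,\qquad R=\operatorname{cost}(\mathcal X_i,C').$$
*Then $\operatorname{cost}(\mathcal X_j,C')\le32Z(A_g+R)$.*

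*Proof.* Let $\theta=\max(1,n_j/n_i)$, so that $n_j\|s_i-s_j\|^2=\theta\mu_g$. By (2),
$$\operatorname{cost}(\mathcal X_j,C')\le\varphi_j+2\theta\mu_g+4\theta(R+\varphi_i)\le4\theta(A_g+R). \tag{3}$$
This suffices if $\theta=1$. It also suffices if $C=\emptyset$, since then $Z=1+n_j/n_i\ge\theta$. If $u\le32A_g$, the claim follows from $\operatorname{cost}(\mathcal X_j,C')\le\operatorname{cost}(\mathcal X_j,C)\le Zu$.

In the remaining case $n_j=\theta n_i$, and $\varphi_i$, $\varphi_j$ and $\mu_g$ are all below $u/32$. By (2), $n_i\operatorname{cost}(s_i,C)\ge31u/32$. Therefore
$$n_i\operatorname{cost}(s_j,C)\ge\tfrac12n_i\operatorname{cost}(s_i,C)-\mu_g\ge29u/64.$$
Using (2) again, $\operatorname{cost}(\mathcal X_j,C)\ge29\theta u/128-u/32\ge\theta u/8$. So $\theta\le8Z$, and (3) gives the claim. ∎

We also need a maximal inequality.

**Lemma 11.** *Let $N(t)$ be a nondecreasing process with nonnegative integer values. Suppose that $\mathbf E\binom{N(t)}r\le(ht)^r/r!$ for all $t>0$ and $r\ge1$. Then $\mathbf E\sup_{t>0}(N(t)-1)^+/t\le8h$.*

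*Proof.* Let $u_i=2^i/h$ for $i\in\mathbb Z$. On $(u_{i-1},u_i]$ the quantity is at most $2(N(u_i)-1)^+/u_i$.

For $i\le0$ use $(N-1)^+\le\binom N2$. These intervals contribute at most $\sum_{i\le0}2^ih=2h$ in expectation.

For $i\ge1$ use $N\le2hu_i+e^{N-2hu_i}$. Since
$$\mathbf E e^{N(t)}=\sum_{r\ge0}(e-1)^r\,\mathbf E\binom{N(t)}r\le e^{2ht},$$
the supremum over these intervals has mean at most $4h+\sum_{i\ge1}2/u_i=6h$. ∎

### B.2 Clocks

A *group* is a pair, or the one unpaired cluster when $k$ is odd. A group is *touched* once it contains a center. Take independent unit exponential *thresholds* $E_g,E_g'$ for each group, and an independent unit-rate Poisson process $\Pi_j$ for each cluster.

The first center is drawn at time $0$. At each later time, $\mathcal X$ is partitioned into *pieces* of three kinds. The clock of a piece $Y$ reads $\int w_t(Y)\,dt$, measured from the moment the piece was formed.

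| Piece | Its clock rings on reaching |
|---|---|
| an untouched group $g$ | $E_g$ |
| the uncovered cluster of a touched pair $g$ | $E_g'$ |
| a covered cluster $\mathcal X_j$ | each point of $\Pi_j$ |

When a clock rings, the next center is drawn from its piece in proportion to $w$. By memorylessness, each point is selected at rate $w(x)$, as required.

Let $\tau$ be the time of the $k$th center. Let $W$ be the number of wasted centers, which equals the number of clusters left uncovered. Let $U$ be the final cost of those clusters.

Write $G_j=E_g+E_g'$ for the group $g$ containing $j$, and let $G=\max_jG_j$. Costs only decrease, and weights are at least costs. So every cluster left uncovered satisfies
$$\tau\cdot\operatorname{cost}(\mathcal X_j,C_\tau)\le\int_0^\tau w_t(\mathcal X_j)\,dt\le G_j. \tag{4}$$
Also $\Pr[G_j>x]=(1+x)e^{-x}\le2e^{-x/2}$, so $\mathbf E G^2=O(\ln^2k)$.

**Order of exposure.** We reveal all thresholds at the start, and write $\mathbf E_0$ for expectation given them. At a step that covers a new cluster we reveal the cluster $j$, then the center, and then the whole of $\Pi_j$. At a wasted step we reveal the center. The time and piece of the next step are determined by what has been revealed. For the first center, we begin by revealing its group.

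Let $R_j$ be the cost of $\mathcal X_j$ just after it is covered, with $R_j=0$ if it is never covered. Let $\xi_j$ be the first point of $\Pi_j$ divided by $\alpha R_j$, with $\xi_j=\infty$ if $R_j=0$. Put
$$h_j=8\alpha^2\varphi_j,\qquad h=\sum_jh_j=8\alpha^2\operatorname{opt}.$$
The following bounds hold given everything revealed earlier.

**(P1)** *When a pair is first touched, define $Z$ as in Lemma 10, with $i$ the cluster that is hit and $C$ the previous centers. Then $Z$ has conditional mean at most $2\alpha$.* Indeed, each of the two clusters is hit with probability at most $\alpha$ divided by the corresponding value of $Z$.

**(P2)** *Given that the step covers $j$, $R_j$ has conditional mean at most $8\alpha\varphi_j$.* Under exact sampling within the cluster, this mean is at most $2\varphi_j$ for the first center and at most $8\varphi_j$ for a later one (Arthur and Vassilvitskii, 2007, Lemmas 3.1 and 3.2). The weights increase each conditional probability by a factor of at most $\alpha$.

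**(P3)** *Given also $R_j$, the variable $\xi_j$ is exponential with rate $\alpha R_j$.* With (P2), the event $\xi_j\le t$ therefore has conditional probability at most $h_jt$, given that the step covers $j$.

By (P2), the covered clusters have expected final cost at most $8\alpha\operatorname{opt}$. It remains to bound $\mathbf E U$.

### B.3 Several wasted centers

**Lemma 12.** $\mathbf E_0[(W-1)^+/\tau]\le16h$.

*Proof.* Once covered, $\mathcal X_j$ has weight at most $\alpha R_j$. So it receives at most $\Pi_j(\alpha R_jt)$ wasted centers by time $t$. With $N(t)=\#\{j:\xi_j\le t\}$, this gives
$$(W-1)^+\le(N(\tau)-1)^++\sum_j\big(\Pi_j(\alpha R_j\tau)-1\big)^+.$$

Fix $t$ and a set $S$ of clusters. Form the product over $j\in S$ of $h_jt$ while $j$ is uncovered, and of $\mathbf 1\{\xi_j\le t\}$ afterwards. By (P3) this product is a supermartingale. So the probability that $\xi_j\le t$ for all $j\in S$ is at most $\prod_{j\in S}h_jt$. Summing over sets of size $r$ gives $\mathbf E_0\binom{N(t)}r\le(ht)^r/r!$.

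By Lemma 11, the first term divided by $\tau$ has mean at most $8h$. The same lemma applies to $\Pi_j$ with parameter $1$, and $\Pi_j$ is revealed after $R_j$. So the sum divided by $\tau$ has mean at most $\sum_j8\alpha\,\mathbf E_0R_j\le8h$. ∎

### B.4 One wasted center

Define two times that depend only on the thresholds:
$$t_-=\max_{\text{pairs }g}\frac{E_g'}{A_g},\qquad t_+=65\max_j\frac{1+G_j}{A_{\pi(j)}}.$$
Let $*$ be the pair attaining $t_-$. Pair $1$ is in the image of $\pi$, so $t_+\ge1/A_1\ge1/A_*$.

**Lemma 13** (The time window). $\mathbf E\ln^2(1+t_+/t_-)=O(1)$.

*Proof.* Choose $T$ with $\sum_ge^{-A_gT}=1/2$, where the sum is over pairs. Then $1/A_g\le2T$ for every pair. Since $\pi$ is at most four-to-one, for $y\ge1$ we have
$$\Pr[t_+>130(1+y)T]\le\sum_j2e^{-yA_{\pi(j)}T}\le8\sum_g\big(e^{-A_gT}\big)^y\le8\cdot2^{-y}.$$

Next let $F(t)=\Pr[t_-\le t]=\prod_g(1-e^{-A_gt})$. For $t\le T$,
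$$\frac{tF'(t)}{F(t)}=\sum_g\frac{A_gt}{e^{A_gt}-1}\ge\sum_ge^{-A_gt}\ge\frac12.$$
Integrating gives $\Pr[t_-\le T/y]\le y^{-1/2}$ for $y\ge1$.

Thus $\ln(1+t_+/T)$ and $\ln(1+T/t_-)$ have bounded second moments. Their sum is at least $\ln(1+t_+/t_-)$. ∎

**Lemma 14.** $\mathbf E_0[U\,\mathbf 1\{W=1\}]\le\operatorname{opt}+6hG\ln(1+576\alpha^3t_+/t_-)$.

*Proof.* Consider the step that first touches pair $*$. Let $Z$ be as in (P1), and let $R$ be the new cost of the cluster that is hit. By Lemma 10, its partner costs at most $K=32Z(A_*+R)$ from then on. Define
$$V=\frac{\alpha K}{E_*'}=\frac{32\alpha Z(1+R/A_*)}{t_-},$$
with $V=0$ if the pair is never touched. Recall that $\varphi_j\le A_*$ for all $j$. By (P1) and (P2), the conditional mean of $V$ just before this step is at most
$$\frac{32\alpha\cdot2\alpha\,(1+8\alpha)}{t_-}\le\bar V:=\frac{576\alpha^3}{t_-}.$$

*A pointwise bound.* Suppose $W=1$ and $U\ge\operatorname{opt}$. By (4) and Lemma 9, $U\le G/\tau$ and $\tau\le t_+$. The cluster $l$ that received the wasted center has $\xi_l\le\tau$.

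We claim that also $U\le GV$. Only one cluster is uncovered, so pair $*$ has been touched. If the partner is the uncovered cluster, then $U\le K\le GV$, because $G\ge E_*'$. Otherwise the partner's clock has rung. Then $E_*'\le\alpha K\tau$, and $U\le G/\tau\le GV$.

Writing $\psi(\xi,V)=\mathbf 1\{\xi\le t_+\}\min(1/\xi,V)$, we obtain
$$U\,\mathbf 1\{W=1\}\le\operatorname{opt}+G\sum_l\psi(\xi_l,V). \tag{5}$$

*An integral.* Suppose $\Pr[\xi\le t]\le\eta t$ for all $t$, and put $t'=\min(t_+,1/\eta)$. For fixed $V$,
$$\mathbf E\,\psi(\xi,V)=\int_0^V\Pr[\xi\le t_+,\ \xi<1/y]\,dy\le\eta\int_0^V\min(t',1/y)\,dy\le2\eta\ln(1+Vt'). \tag{6}$$
The last step uses $\min(t',1/y)\le2t'/(1+yt')$.

We now split each term of (5) according to when $l$ is covered.

*Before pair $*$ is touched.* Here $\xi_l$ is revealed before $V$. The function $\psi$ is concave and nondecreasing in $V$, so we may replace $V$ by $\bar V$. By (P3) and (6), the contribution is at most $2h_l\ln(1+\bar Vt_+)$.

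*After that step.* Here $V$ is revealed first. Apply (6) conditionally, and then Jensen's inequality to $V$. The contribution is again at most $2h_l\ln(1+\bar Vt_+)$.

*At that step.* There is at most one such $l$. Given $Z$ and $R>0$, apply (6) with $\eta=\alpha R$. Since $t_+\ge1/A_*$,
$$V\min\Big(t_+,\frac1{\alpha R}\Big)\le\frac{32\alpha Z}{t_-}\Big(t_++\frac1{\alpha A_*}\Big)\le\frac{64\alpha Z\,t_+}{t_-}.$$
This bound no longer involves $R$. Average over $R$ by (P2), and then over $Z$ by (P1) and Jensen's inequality. The contribution is at most $2h\ln(1+128\alpha^2t_+/t_-)$.

Summing over $l$ and over the three cases proves the lemma. ∎

### B.5 Proof of Theorem 7

**Part 1.** If $W=0$ then $U=0$. If $W\ge2$, then (4) gives $U\le GW/\tau\le2G(W-1)/\tau$. By Lemmas 12 and 14,
$$\mathbf E U\le32h\,\mathbf E G+\operatorname{opt}+6h\,\mathbf E\Big[G\big(\ln(576\alpha^3)+\ln(1+t_+/t_-)\big)\Big].$$
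The Cauchy–Schwarz inequality, Lemma 13 and $\mathbf E G^2=O(\ln^2k)$ bound this by $O(h\ln(e\alpha)\ln k)$. Substituting $h=8\alpha^2\operatorname{opt}$ and adding the covered cost proves Part 1.

**Part 2.** Let $L=2\ln(e\alpha\beta_k)$. By (4), an uncovered cluster with $G_j\le L$ costs at most $L/\tau$. Hence
$$U\le L\,\frac{(W-1)^++1}{\tau}+\sum_j\operatorname{cost}(\mathcal X_j,\{c_1\})\,\mathbf 1\{G_j>L\}.$$
The first center is independent of the thresholds, and $\mathbf E\operatorname{cost}(\mathcal X,\{c_1\})\le2\alpha\operatorname{opt}_1$. So the sum has mean at most $4\alpha e^{-L/2}\operatorname{opt}_1\le2\operatorname{opt}$.

Given the sequence of centers, $\tau$ is a sum of $k-1$ independent exponentials, each of rate at most $\alpha\operatorname{cost}(\mathcal X,\{c_1\})$. Therefore
$$\mathbf E[1/\tau]\le\frac{2\alpha^2\operatorname{opt}_1}{k-2}.$$
With Lemma 12, this gives
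$$\mathbf E U\le L\Big(16h+\frac{2\alpha^2\beta_k\operatorname{opt}}{k-2}\Big)+2\operatorname{opt}.$$
Adding the covered cost proves Part 2. ∎

Part 1 with $\alpha=1/\rho$ is Theorem 4(1). If $\beta_k\le B$ and $C_0\alpha^4\le B\le k$, then $1+\beta_k/k\le2$ and $\ln(e\alpha\beta_k)=O(\ln B)$. So Part 2 gives Theorem 5(1).
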